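\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Normal}{\mathcal N}
\newcommand{\grep}{\gamma_{\mathrm{rep}}}
\newcommand{\rtr}{\rho_{\mathrm{tr}}}

\title{An Elementary Proof of Identifiability for Controlled World Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A controlled world model encodes observations and predicts the next code from the current code and an action. For linear Gaussian latent dynamics, Zhang et al.\ (2026) proved that every optimal model recovers the state and the controlled dynamics up to one orthogonal map, provided that two margins are positive. Their proof, like the later proofs of related results, rests on Hermite expansions and Mehler's formula. This paper proves the full theorem without either. The main step is a bound on how well a nonlinear feature can be predicted. Taylor's formula gives this bound with some finite constant $K$, and one application of the Cauchy--Schwarz inequality gives $K\le\sqrt K$. The same argument yields the quantitative version of the theorem with explicit constants and no smallness assumption.
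\end{abstract}

\section{Introduction}

World models let an agent compare actions by predicting their outcomes in a learned state space. Joint-embedding predictive architectures (JEPAs) learn this space together with the predictor \citep{lecun2022}, and LeJEPA keeps it from collapsing by requiring the codes to be standard Gaussian \citep{balestriero2025}. Plans made in such a space are meaningful when the codes reflect the true state and the predictor reflects the true effect of each action.

\citet{zhang2026} gave conditions under which training achieves both. Their main theorem concerns a stationary linear Gaussian system seen through an unknown invertible map. Its difficulty lies in one estimate. If the predictable part of the next state has covariance $R$, then at most a fraction $\lambda_{\max}(R)^2$ of the variance of a purely nonlinear feature can be predicted. Here a feature is purely nonlinear if it is orthogonal to all affine functions. The existing arguments obtain this estimate by finding the entire spectrum of the Gaussian channel in a Hermite basis.

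In this paper, we obtain the estimate directly. Let $r$ be a smooth, purely nonlinear feature of unit variance. Let $c(S)$ be the correlation between its values at two standard Gaussian vectors with symmetric cross-covariance $S$. Then
\[
|c(S)|\le K\|S\|^2\quad\text{for some finite }K,
\qquad\text{and}\qquad
c(S)^2\le c(S^2).
\]
The first inequality is Taylor's formula, and the second is Cauchy--Schwarz. Together they show that $\sqrt K$ works whenever $K$ does, so the best constant is at most $1$.

The contributions are the following.
\begin{itemize}
\item We prove the main theorem of \citet{zhang2026} at full strength, including the optimal value, the converse, and recovery of the predictor at every state and action. Appendix~\ref{app:main} contains the whole proof. It uses no orthogonal polynomials, no series expansion and no diagonalization of the channel.
\item We deduce their quantitative theorem with explicit constants. We remove its smallness hypothesis and its dependence on the norm of the state matrix.
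\end{itemize}

\section{Related Work}

\paragraph{Identifiability of joint-embedding models.}
\citet{klindt2026} introduced the Hermite argument for LeJEPA in an isotropic model without actions. They also gave a proof through Dirichlet energy, in the limit where the correlation between views tends to one. \citet{zhang2026} extended the Hermite argument to the controlled setting considered here. \citet{kaplowitz2026} treated finitely many actions that are independent of the state, and theirs is the most compact version of the argument that we know. \citet{wang2026} used the Hermite spectrum in an anisotropic model without actions, where they showed that the analogous spectral condition is also necessary if the encoder is only whitened. We keep the outer steps of Zhang et al.\ and Kaplowitz et al., namely the split of the encoder into a linear part and a remainder, and the trace inequality for the linear part. We replace the treatment of the remainder.

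\paragraph{Correlation of Gaussian functionals.}
The inequality that we need, Lemma~\ref{lem:key}, is known. It is the refinement of the inequality of \citet{gebelein1941} for functions of Hermite rank at least two; see \citet{veraar2009} and \citet[Theorem~6 of the arXiv version]{nourdin2019}. The proof in the last reference also uses Hermite expansions. We do not use any of these results.

\paragraph{Removing constants by symmetry.}
For a symmetric operator, a decay estimate with an uncontrolled constant on a dense class implies an $L^2$ estimate with constant one. This principle appears in \citet{lax1954}, and \citet[Proposition~2.8]{hairer2014} use it to pass from Wasserstein contraction to a spectral gap. Our proof applies it at second order. The Taylor step is the moment-matching idea of \citet{lindeberg1922}, and the use of two conditionally independent copies in Lemma~\ref{lem:copies} is standard. We claim only the combination of these devices, which we have not seen used for this inequality or for identifiability.

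\section{Method}

\subsection{Problem Formulation}

We work in the model of \citet{zhang2026}. All maps are measurable. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the operator norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm.

\paragraph{World and behavior distribution.}
The state $z_t\in\R^d$ is seen only through $x_t=g(z_t)$, where $g$ has a measurable inverse. A behavior policy $\pi$ chooses the action $a_t\in\R^m$.

\begin{assumption}[Gaussian behavior]\label{ass:behavior}
The vector $(z_t,a_t)$ is centered and jointly Gaussian, and $\Cov(z_t)=I_d$.
\end{assumption}

\begin{assumption}[Stationary linear dynamics]\label{ass:dynamics}
The next state is $z_{t+1}=Az_t+Ba_t+\xi_t$, with $\xi_t$ centered Gaussian and independent of $(z_t,a_t)$. Its law is again $\Normal(0,I_d)$.
\end{assumption}

\paragraph{Learner.}
An encoder $h$ is \emph{admissible} if $h(x_t)\sim\Normal(0,I_d)$. The learner chooses an admissible $h$ and a predictor $F:\R^d\times\R^m\to\R^d$ to minimize
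\[
\mathcal L_\pi(h,F)=\E\|h(x_{t+1})-F(h(x_t),a_t)\|^2 .
\]

\begin{assumption}[Predictor class]\label{ass:predictor}
For each admissible $h$, the class contains a predictor $F_h^\star$ with $F_h^\star(h(x_t),a_t)=\E[h(x_{t+1})\mid h(x_t),a_t]$. The learned predictor is continuous.
\end{assumption}

\subsection{Identifiability of State and Transition}

\paragraph{Margins.}
Put $R=\Cov(Az_t+Ba_t)$. Stationarity gives $\Cov(\xi_t)=I_d-R$, so $0\preceq R\preceq I_d$. The representation margin and the transition margin are
\[
\grep=\lambda_{\min}(R)-\lambda_{\max}(R)^2,
\qquad
\rtr=\lambda_{\min}\bigl(\E[\Cov(a_t\mid z_t)]\bigr).
\]

\paragraph{Target models.}
For $Q\in O(d)$, the true system written in rotated coordinates is
\[
h_Q(g(z))=Qz,\qquad F_Q(y,a)=QAQ^\top y+QBa .
\]

\begin{theorem}[{\citealp[Theorem~1]{zhang2026}}]\label{thm:main}
Let Assumptions~\ref{ass:behavior}--\ref{ass:predictor} hold, with $\grep>0$ and $\rtr>0$. The minimum of $\mathcal L_\pi$ is
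\[
\mathcal L^\star=d-\tr R=\tr\Cov(\xi_t),
\]
and $(h_Q,F_Q)$ attains it for every $Q\in O(d)$. For every global minimizer $(h,F)$ there is $Q\in O(d)$ such that, almost surely,
\[
h(g(z_t))=Qz_t,\qquad F(h(g(z_t)),a_t)=Q(Az_t+Ba_t).
\]
Furthermore, $F(y,a)=F_Q(y,a)$ at every $(y,a)\in\R^d\times\R^m$.
\end{theorem}

The margin $\grep$ is the least cost, per unit of variance, that the proof charges for making the encoder nonlinear. The margin $\rtr$ is needed only for the last sentence. Of the constraint on $h$, we use only that $h(x_t)$ has mean zero and identity covariance.

\paragraph{Proof sketch.}
Write $h(g(z))=Lz+r(z)$, where $Lz$ is the best linear approximation, and let $\nu=\E\|r(z_t)\|^2$. The covariance constraint makes the linear part lose at least $\lambda_{\min}(R)\nu$ of predictable variance, compared with an orthogonal map. Drawing the noise twice shows that the predictable variance of $r$ is a correlation $c(R)$ of the kind described in the introduction. Taylor's formula and Cauchy--Schwarz bound it by $\lambda_{\max}(R)^2\nu$. Thus $\mathcal L_\pi\ge\mathcal L^\star+\grep\nu$, and a minimizer has $\nu=0$. Appendix~\ref{app:main} gives the details.

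\subsection{Approximate Identifiability}

For a model that need not be optimal, we use the two errors of \citet{zhang2026}:
\[
\Delta_{\rm enc}=\mathcal L_\pi(h,F_h^\star)-\mathcal L^\star,
\qquad
\Delta_{\rm pred}=\E\|F(h(x_t),a_t)-F_h^\star(h(x_t),a_t)\|^2 .
\]

\begin{theorem}[Explicit stability bounds]\label{thm:approx}
Let Assumptions~\ref{ass:behavior} and~\ref{ass:dynamics} hold, with $\grep>0$. Let $h$ be admissible and put $\eta=\Delta_{\rm enc}/\grep$. There is $Q\in O(d)$ such that, for every predictor $F$,
\[
\E\|h(x_t)-Qz_t\|^2\le2\eta,
\qquad
\E\|F(h(x_t),a_t)-Q(Az_t+Ba_t)\|^2\le2\Delta_{\rm pred}+6\eta .
\]
\end{theorem}

This implies Theorem~2 of \citet{zhang2026}. That statement has unspecified universal constants, assumes that $\eta$ is small, and has a factor $1+\|A\|^2$ in the second bound.

\paragraph{Proof sketch.}
The lower bound on the loss gives $\nu\le\eta$. The orthogonal polar factor $Q$ of $L$ satisfies $\|L-Q\|_F^2\le\nu$, which proves the first bound. Conditioning on $(z_t,a_t)$ carries this bound over to the transition. Appendix~\ref{app:approx} gives the details.

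\section{Comparison with the Hermite Argument}

The Hermite argument is brief once the following four facts are granted:
\begin{enumerate}
\item products of Hermite polynomials are orthogonal under the Gaussian measure;
\item they are complete in $L^2$ of that measure;
\item a scalar Gaussian channel with correlation $\rho$ multiplies the polynomial of degree $k$ by $\rho^k$;
\item a vector channel splits into independent scalar channels after rotations of its input and output, and these rotations preserve Hermite degree.
\end{enumerate}
\citet{zhang2026} invoke the resulting decomposition as standard, and \citet{kaplowitz2026} assemble it from these facts. The facts carry the central estimate, so a self-contained Hermite proof must establish all four.

Our proof needs none of them. It uses Taylor's formula, Cauchy--Schwarz, and the density of smooth compactly supported functions in $L^2$, which holds for every probability measure on $\R^d$. Gaussianity enters the estimate only because a centered Gaussian law is determined by its covariance. This lets us view the same pair of vectors in two ways: as two noisy copies of one signal, or as the input and output of one linear channel.

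\section{Conclusion}

The identifiability theorem for controlled Gaussian world models follows from a second-order Taylor bound whose constant improves itself. The same lemma can replace the Hermite step in the linear identifiability theorem of \citet{klindt2026}, with $S=\rho I$, and in the theorem of \citet{kaplowitz2026}, with $S=B_aB_a^\top$, each in that paper's notation. The model itself is unchanged: the results concern population losses, invertible observations and linear Gaussian dynamics.

\begin{thebibliography}{99}

\bibitem[Balestriero and LeCun(2025)]{balestriero2025}
R.~Balestriero and Y.~LeCun. LeJEPA: Provable and scalable self-supervised learning without the heuristics. arXiv:2511.08544, 2025.

\bibitem[Gebelein(1941)]{gebelein1941}
H.~Gebelein. Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. \emph{Z. Angew. Math. Mech.}, 21:364--379, 1941.

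\bibitem[Hairer et~al.(2014)]{hairer2014}
M.~Hairer, A.~M. Stuart, and S.~J. Vollmer. Spectral gaps for a Metropolis--Hastings algorithm in infinite dimensions. \emph{Ann. Appl. Probab.}, 24:2455--2490, 2014.

\bibitem[Kaplowitz et~al.(2026)]{kaplowitz2026}
B.~G. Kaplowitz, O.~J. Obahor, and C.~Schroeder de Witt. MA-JEPA: Joint-embedding world models for multi-agent reinforcement learning. arXiv:2609.33563, 2026.

\bibitem[Klindt et~al.(2026)]{klindt2026}
D.~Klindt, Y.~LeCun, and R.~Balestriero. When does LeJEPA learn a world model? arXiv:2605.26379, 2026.

\bibitem[Lax(1954)]{lax1954}
P.~D. Lax. Symmetrizable linear transformations. \emph{Comm. Pure Appl. Math.}, 7:633--647, 1954.

\bibitem[LeCun(2022)]{lecun2022}
Y.~LeCun. A path towards autonomous machine intelligence. OpenReview, 2022.

\bibitem[Lindeberg(1922)]{lindeberg1922}
J.~W. Lindeberg. Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. \emph{Math. Z.}, 15:211--225, 1922.

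\bibitem[Nourdin et~al.(2019)]{nourdin2019}
I.~Nourdin, G.~Peccati, and X.~Yang. Berry--Esseen bounds in the Breuer--Major CLT and Gebelein's inequality. \emph{Electron. Commun. Probab.}, 24, 2019. arXiv:1812.08838.

\bibitem[Veraar(2009)]{veraar2009}
M.~Veraar. Correlation inequalities and applications to vector-valued Gaussian random variables and fractional Brownian motion. \emph{Potential Anal.}, 30:341--370, 2009.

\bibitem[Wang and Gao(2026)]{wang2026}
C.~Wang and X.~Gao. Resolving rotational ambiguity in JEPA world models with anisotropic predictors. arXiv:2612.24874, 2026.

\bibitem[Zhang et~al.(2026)]{zhang2026}
X.~Zhang, Y.~Guan, B.~Zhang, H.~Li, Y.-Q. Zhang, and S.~E. Li. On the identifiability of controlled world models. arXiv:2607.22430, 2026.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $S$ be a symmetric matrix with $0\preceq S\preceq I_d$. An \emph{$S$-pair} is a jointly Gaussian pair $(X,X')$ of $\Normal(0,I_d)$ vectors with $\E[X'X^\top]=S$. Its law depends only on $S$, is unchanged by swapping $X$ and $X'$, and is realized by
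\begin{equation}\label{eq:pair}
X'=SX+N,\qquad N\sim\Normal(0,I_d-S^2)\text{ independent of }X .
\end{equation}
For a scalar or vector function $\phi$ with $\|\phi\|_2^2:=\E\|\phi(X)\|^2<\infty$, put
\[
c_\phi(S)=\E\langle\phi(X),\phi(X')\rangle .
\]

\begin{lemma}[Two copies]\label{lem:copies}
Let $Y=CW+\xi\sim\Normal(0,I_d)$, where $C$ is a matrix and $W,\xi$ are independent centered Gaussian vectors. Then
\[
\E\bigl\|\E[\phi(Y)\mid W]\bigr\|^2=c_\phi(\Cov(CW)).
\]
\end{lemma}

\begin{proof}
Let $Y'=CW+\xi'$, where $\xi'$ is a copy of $\xi$ independent of $(W,\xi)$. Then $(Y,Y')$ is a $\Cov(CW)$-pair. Given $W$, the vectors $Y$ and $Y'$ are independent with the same law, so both sides equal $\E\langle\phi(Y),\phi(Y')\rangle$.
\end{proof}

\begin{lemma}[Correlation of a nonlinear feature]\label{lem:key}
Suppose that $\|r\|_2<\infty$, $\E r(X)=0$ and $\E[r(X)X^\top]=0$. Then
\[
|c_r(S)|\le\|S\|^2\,\|r\|_2^2\qquad\text{for all }0\preceq S\preceq I_d .
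\]
\end{lemma}

\begin{proof}
By summing over coordinates, we may take $r$ scalar. We may also take $r$ smooth with $\|\nabla^2r\|\le H$ for some finite $H$. Indeed, approximate $r$ in $L^2$ by smooth compactly supported functions, and subtract from each its orthogonal projection onto the affine functions. The resulting functions have bounded Hessians, satisfy the hypotheses, and converge to $r$. Both sides of the claim are continuous in $L^2$, by Cauchy--Schwarz.

\emph{Some constant works.} In \eqref{eq:pair}, Taylor's formula at $N$ gives
\[
\bigl|r(X')-r(N)-\nabla r(N)^\top SX\bigr|\le\tfrac H2\|S\|^2\|X\|^2 .
\]
For fixed $N$, the expression $r(N)+\nabla r(N)^\top SX$ is affine in $X$. Since $N$ is independent of $X$, its product with $r(X)$ has mean zero. All terms are integrable, because $r$ and $\nabla r$ grow at most quadratically. Hence
\[
|c_r(S)|\le\tfrac H2\,\E\bigl[|r(X)|\,\|X\|^2\bigr]\,\|S\|^2 .
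\]
So there is a least finite $K\ge0$ such that $|c_r(S)|\le K\|S\|^2$ for all $0\preceq S\preceq I_d$.

\emph{The constant improves itself.} Apply Cauchy--Schwarz, and then Lemma~\ref{lem:copies} to $X'=SX+N$, for which $\Cov(SX)=S^2$:
\[
c_r(S)^2=\Bigl(\E\bigl[r(X)\,\E[r(X')\mid X]\bigr]\Bigr)^2
\le\|r\|_2^2\,c_r(S^2)
\le\|r\|_2^2\,K\|S\|^4 .
\]
Since $K$ is least, $K\le\|r\|_2\sqrt K$. Thus $K\le\|r\|_2^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $h$ be admissible and let $F$ be any measurable predictor. Put
\[
f=h\circ g,\qquad L=\E[f(X)X^\top],\qquad r(z)=f(z)-Lz,\qquad\nu=\|r\|_2^2 .
\]
Then $r$ satisfies the hypotheses of Lemma~\ref{lem:key}, and $I_d=\Cov(f(X))=LL^\top+\Cov(r(X))$. It follows that $\|L\|\le1$, so the matrix $D=I_d-L^\top L$ satisfies $D\succeq0$ and $\tr D=\nu$.

In an $R$-pair, $\E\langle r(X),LX'\rangle=\E\langle r(X),LRX\rangle=0$, and likewise with $X$ and $X'$ swapped. Therefore $c_f(R)=\tr(LRL^\top)+c_r(R)$, and Lemma~\ref{lem:key} gives
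\[
c_f(R)=\tr R-\tr(RD)+c_r(R)\le\tr R-\lambda_{\min}(R)\,\nu+\lambda_{\max}(R)^2\,\nu=\tr R-\grep\,\nu .
\]

Let $\bar f=\E[f(z_{t+1})\mid z_t,a_t]$. Lemma~\ref{lem:copies} with $W=(z_t,a_t)$ gives $\E\|\bar f\|^2=c_f(R)$. The prediction $\hat F=F(f(z_t),a_t)$ is a function of $(z_t,a_t)$, so by Pythagoras
\begin{equation}\label{eq:master}
\mathcal L_\pi(h,F)=d-c_f(R)+\E\|\hat F-\bar f\|^2
\;\ge\;d-\tr R+\grep\,\nu+\E\|\hat F-\bar f\|^2 .
\end{equation}

For $Q\in O(d)$, the encoder $h_Q$ is admissible. Its conditional-mean predictor is $F_Q$, which Assumption~\ref{ass:predictor} makes available. This pair has loss $\E\|Q\xi_t\|^2=d-\tr R$, which by \eqref{eq:master} is the minimum.

Now let $(h,F)$ be any minimizer. Since $\grep>0$, \eqref{eq:master} forces $\nu=0$ and $\hat F=\bar f$ almost surely. From $\nu=0$ we get $D=0$, so $Q:=L$ is orthogonal, and $f(z)=Qz$ almost everywhere. Hence
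\[
F(Qz_t,a_t)=\bar f=Q(Az_t+Ba_t)=F_Q(Qz_t,a_t)\qquad\text{almost surely.}
\]
Finally, the Gaussian conditional covariance $\Cov(a_t\mid z_t)$ is constant, and it is positive definite because $\rtr>0$. So $(Qz_t,a_t)$ has a positive density on $\R^d\times\R^m$, and the continuous maps $F$ and $F_Q$ agree everywhere.
\end{proof}

\section{Proof of Theorem~\ref{thm:approx}}\label{app:approx}

\begin{proof}
Keep the notation of Appendix~\ref{app:main}. Put $M=Az_t+Ba_t$, $\hat F^\star=F_h^\star(f(z_t),a_t)$ and $p=\E\|\hat F^\star-\bar f\|^2$. Inequality \eqref{eq:master} used only Assumptions~\ref{ass:behavior} and~\ref{ass:dynamics}. Applied to $F_h^\star$, it gives
\[
\grep\,\nu+p\le\Delta_{\rm enc}.
\]

Take a singular value decomposition $L=U\diag(s_i)V^\top$ and set $Q=UV^\top$. Since $0\le s_i\le1$,
\[
\|L-Q\|_F^2=\sum_i(1-s_i)^2\le\sum_i(1-s_i^2)=\nu .
\]
As $r$ is orthogonal to linear functions, $\E\|f(z_t)-Qz_t\|^2=\|L-Q\|_F^2+\nu\le2\nu\le2\eta$. This is the first bound.

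Next, $\bar f-QM=\E[f(z_{t+1})-Qz_{t+1}\mid z_t,a_t]$. Jensen's inequality and stationarity give $\E\|\bar f-QM\|^2\le2\nu$. By the triangle inequality in $L^2$, Cauchy--Schwarz and $\grep\le1$,
\[
\E\|\hat F^\star-QM\|^2\le\bigl(\sqrt p+\sqrt{2\nu}\bigr)^2
\le\Bigl(1+\frac2{\grep}\Bigr)(p+\grep\,\nu)\le3\eta .
\]
Therefore $\E\|\hat F-QM\|^2\le2\,\E\|\hat F-\hat F^\star\|^2+2\,\E\|\hat F^\star-QM\|^2\le2\Delta_{\rm pred}+6\eta$.
\end{proof}

\end{document}
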